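\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}\newcommand{\be}{\beta}\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}\newcommand{\sig}{\sigma}\newcommand{\ep}{\epsilon}
\newcommand{\D}{\Delta}\newcommand{\p}{\partial}
\newcommand{\mcn}{\mathcal{N}}\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcj}{\mathcal{J}}\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mce}{\mathcal{E}}\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcw}{\mathcal{W}}\newcommand{\sft}{\mathsf{T}}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title[Stable OU process with arbitrary scale and skewness]
{Minimax drift estimation for stable Ornstein-Uhlenbeck process with arbitrarily varying scale and skewness}
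\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an Ornstein-Uhlenbeck process observed at $n$ equidistant times in a fixed interval. The noise is $\al$-stable with $\al\ne1$, and its scale and skewness are unknown functions of time on which no regularity is imposed. We determine the minimax rates for both drift parameters, including all logarithmic factors. They depend on the arithmetic of $\al$. If $1/\al$ is not an integer, in particular if $\al>1$, they are the parametric rates with $n$ replaced by $n/\log n$. They are then attained by an explicit estimating equation, which also estimates $\al$ and gives uniformly valid confidence regions. If $\al=1/k$ for an integer $k\ge2$, fluctuations of the noise can imitate a drift, and a factor $\sqrt n$ is lost up to logarithms. The rate is then $(n\log n)^{1-k}$ for the intercept, and is faster by exactly $(\log n)^{3/2}$ for the mean-reversion parameter.
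\end{abstract}

\maketitle

\section{Introduction}

We study estimation of $\theta=(\lam,\mu)$ in the Ornstein-Uhlenbeck (OU) model
\begin{equation}\label{sde}
dY_t=(\mu-\lam Y_t)\,dt+dZ_t,\qquad Y_0=y_0,
\end{equation}
from $(Y_{t_j})_{j=0}^n$, where $t_j=jh$, $h=T/n$, and $T$ is fixed. The process $Z$ has independent strictly $\al$-stable increments, $\al\in(0,2)\setminus\{1\}$. Its scale $\sig(t)$ and skewness $\be(t)$ are unknown, and are only required to be measurable and to stay in a given rectangle. Each increment thus has two nuisance parameters of its own, as in the problem of Neyman and Scott \cite{NS}. In the parametric theory the drift is estimated with an error of order $n^{1/2-1/\al}$. We show that in the present model there are two regimes.
\begin{itemize}
\item If $1/\al\notin\mathbb N$, the minimax rate for each of $\lam$ and $\mu$ is $(n/\log n)^{1/2-1/\al}$. It is attained with $\al$ unknown, and the Studentized estimator is asymptotically normal uniformly in $\sig(\cdot)$ and $\be(\cdot)$.
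\item If $\al=1/k$ with $k\in\{2,3,\dots\}$, the minimax rate is $(n\log n)^{1-k}$ for $\mu$ and $(n\log n)^{1-k}(\log n)^{-3/2}$ for $\lam$.
\end{itemize}

The question comes from Kawamo and Masuda \cite{KM}, who studied local asymptotic mixed normality and efficient estimation for constant $(\sig,\be)$ and $\al>1$, following the symmetric theory in \cite{BM,CG,Mas}. They noted that the noise parameters can still be estimated when the drift is an unspecified process, and that under skewness a change of time scale alters the drift. We ask the converse: can the drift be estimated when the noise parameters are unspecified? Their quasi-likelihood shows the difficulty. Each increment must be recentered by a skewness term of order $\be\sig h^{1/\al}$, whereas the parametric rate rests on location shifts that are $\sqrt n$ times smaller. In our model that term changes arbitrarily between increments and cannot be estimated.

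The closest result on the drift that we know of is due to Kulyk and Masuda \cite{KuM}. They obtained the parametric rate by least absolute deviations, allowing a nonlinear drift and an unknown H\"older scale function of the state. The leading stable part of their noise is symmetric, so the recentering term is absent. Separate time-varying intensities for positive and negative jumps appear in work on the jump activity index, such as \cite{Bull}, where they are assumed regular in time and the asymmetry is removed by differencing. We are not aware of earlier upper or lower bounds for the drift under arbitrarily varying skewness, or of an earlier appearance of the indices $1/k$ in drift estimation.

Our proofs rest on one observation. In the variable $r=u^{\al/2}$, a stable characteristic function is a complex Gaussian $e^{-zr^2}$, so mixtures of stable laws are band-limited in $r$ up to an exponentially small error. A drift enters through $|r|^{2/\al}$, which has a high-frequency part unless it is a polynomial. The estimator applies a high-pass filter in $r$, and the lower bound applies a low-pass filter. Several ingredients have precedents. Weights with vanishing moments were applied to empirical characteristic functions in \cite{Rei}; see \cite{Bull,Mies} for related bias cancellation and moment equations. Lower bounds through mixtures and approximation theory follow \cite{LNS,CL}. The case $\al=1/2$ is a relative of the confounding between the mean and the variance in Gaussian models \cite{Mat,WBCL}.

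Section \ref{s:pre} sets up the model, and Section \ref{s:main} gives the estimating equation and the main theorem. Section \ref{s:pilot} treats a preliminary estimator, and Section \ref{s:exc} constructs the estimator for $\al=1/k$. The theorem is proved in Appendix \ref{s:proof}.

\section{Preliminaries}\label{s:pre}

\subsection{Stable distributions with complex scale}

Put $\gam=1/\al$ and $t_\al=\tan(\pi\al/2)$. For $z$ in the cone $\{\Re z>0,\ |\Im z|\le|t_\al|\Re z\}$, let $p_z$ be the density whose characteristic function is $\exp(-zu^\al)$ for $u\ge0$. Scale $\sig$ and skewness $\be$ correspond to $z=\sig^\al(1-i\be t_\al)$.

We use the following standard facts (see \cite{Sato}). The density $p_z$ is bounded, locally uniformly in $z$. Its L\'evy measure $\Pi_z$ is real-linear in $z$. For $z$ in the interior of the cone,
\begin{equation}\label{tail}
p_z(x)\ge c_z(1+|x|)^{-1-\al}.
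\end{equation}
If $\xi\sim p_z$ and $r>0$, then $r\xi\sim p_{r^\al z}$. Since $x^2\wedge1\le C\int_0^1(1-\cos ux)\,du$, we also have
\begin{equation}\label{trunc}
E[\xi^2\wedge r^2]\le C|z|r^{2-\al}.
\end{equation}
Throughout, $C$ denotes a constant that does not depend on $n$, $\theta$ or the nuisance functions.

\subsection{Driving noise and exact regression form}

Fix $0<\underline\sig<\overline\sig$ and $-1\le\underline\be<\overline\be\le1$. Let $\mcn$ be the set of all Borel maps
\[
\nu=(\sig,\be):[0,T]\to[\underline\sig,\overline\sig]\times[\underline\be,\overline\be].
\]
Equivalently, $z(t)=\sig(t)^\al(1-i\be(t)t_\al)$ is an arbitrary Borel function with values in a compact convex set $D\subset\{\Re z>0\}$. This set is a trapezoid with non-empty interior. The process $Z$ is c\`adl\`ag with independent increments, $Z_0=0$, and
\[
E\big[e^{iu(Z_t-Z_s)}\big]=\exp\Big(-u^\al\int_s^tz(r)\,dr\Big),\qquad u\ge0 .
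\]
It can be realized as $Z_t=J^+(A^+_t)-J^-(A^-_t)$. Here $J^\pm$ are independent strictly stable L\'evy processes with unit scale and no negative jumps, and $A^\pm_t=\frac12\int_0^t\sig^\al(1\pm\be)\,ds$. Thus upward and downward jumps run on two unknown clocks. For constant $\nu$ we recover the model of \cite{KM}, whose intercept is $\mu+\be\sig t_\al$ in our notation.

Let $\Theta\subset\R^2$ be compact with non-empty interior, and let $P_{\theta,\nu}$ be the law of \eqref{sde}. The symbol $O_{u,p}$ denotes a stochastic order that is uniform in $(\theta,\nu)\in\Theta\times\mcn$. The index $\al$ is fixed.

Write $\eta(x)=(1-e^{-x})/x$ and $\D_jY=Y_{t_j}-Y_{t_{j-1}}$. Solving \eqref{sde} gives
\begin{equation}\label{reg}
\D_jY=h\,b_\theta^\top x_j+h^\gam\ep_j,\qquad b_\theta=\eta(\lam h)\theta,\quad x_j=(-Y_{t_{j-1}},1)^\top .
\end{equation}
The variables $\ep_j\sim p_{z_j}$ are independent, and by convexity of $D$,
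\begin{equation}\label{zj}
z_j=\frac1h\int_{t_{j-1}}^{t_j}e^{-\al\lam(t_j-t)}z(t)\,dt\in\eta(\al\lam h)D .
\end{equation}
The map $\theta\mapsto b_\theta$ has Jacobian $I_2+O(h)$ on compact sets, and its first component depends on $\lam$ only. It is therefore enough to estimate $b_\theta$. An estimator $\hat b$ is converted by
\begin{equation}\label{convert}
\hat\lam_n=-h^{-1}\log(1-h\hat b_1),\qquad\hat\mu_n=\hat b_2/\eta(\hat\lam_nh).
\end{equation}
Put $\bar x=\max_j|x_j|$ and $\Gamma_n=n^{-1}\sum_{j}x_jx_j^\top$.

\begin{lem}\label{l:compact}
Every sequence $(\theta_n,\nu_n)$ in $\Theta\times\mcn$ has a subsequence along which $\theta_n$ converges and the functions $z(\cdot)$ converge weak-$*$ in $L^\infty$ to a $D$-valued function. Along it, $(Z,Y)_{h\lfloor\cdot/h\rfloor}$ converges in law, in the Skorokhod topology, to the pair $(Z,Y)$ of the limiting model. Moreover, $\sup_{t\le T}|Y_t|$ and $\Gamma_n^{-1}$ are $O_{u,p}(1)$.
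\end{lem}

\begin{proof}
The first assertion follows from weak-$*$ compactness and convexity of $D$. Along the subsequence the clocks $A^\pm$, and hence the deterministic characteristics of $Z$, converge uniformly. So $Z$ converges in law \cite[Theorem VII.3.4]{JS}. The formula
\[
Y_t=Z_t+e^{-\lam t}y_0+\int_0^te^{-\lam(t-s)}(\mu-\lam Z_s)\,ds
\]
gives joint convergence with $Y$, and discretization with vanishing mesh preserves it. The limiting path is a.s.\ non-constant, so the limit of $\Gamma_n$ is a.s.\ positive definite.
\end{proof}

\section{Minimax asymptotics}\label{s:main}

\subsection{Construction of the estimating function}

Fix a smooth function $\chi\ge0$, not identically zero and supported in $[2,3]$. For $a>0$ define
\[
\psi(r)=\int\chi(t)\cos(tr)\,dt,\qquad f_a(x)=\int_0^\infty\exp\big(ixr^{2/a}\big)\psi(r)\,dr .
\]
The function $\psi$ is a Schwartz function. Inserting a factor $e^{-\varepsilon r}$ and letting $\varepsilon\downarrow0$, we find for $p>-1/2$ that
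\begin{equation}\label{mellin}
\mcm(p):=\int_0^\infty r^{2p}\psi(r)\,dr=-\Gamma(1+2p)\sin(\pi p)\int\chi(t)t^{-1-2p}\,dt .
\end{equation}
Hence $f_a(0)=0$, and $f_\al'(0)=i\mcm(\gam)$ vanishes exactly when $1/\al$ is an integer.

Choose a tuning constant
\begin{equation}\label{B}
B>\overline\sig^{\,\al}/\cos^2(\pi\al/2),
\end{equation}
and put $K=B\log n$ and $N=n/K$. By \eqref{zj}, for all large $n$,
\begin{equation}\label{zB}
\Re(1/z_j)\ge1/B,\qquad|z_j|\le B .
\end{equation}
For $w\in\mathbb C$ let $\mcx_j[w]=(x_j^\top\Im w,\ \Re w)^\top\in\R^3$. The estimating function is
\[
S_n(b,a)=\sum_{j=1}^ns_j(b,a),\qquad s_j(b,a)=\mcx_j\Big[f_a\Big(\frac{\D_jY-hb^\top x_j}{(Kh)^{1/a}}\Big)\Big].
\]

\subsection{Definition of the estimator}

Let $\tilde b$ minimize $\sum_j|\D_jY-hb^\top x_j|$ over $\R^2$. Let $\tilde s$ be the median of the absolute residuals $|\D_jY-h\tilde b^\top x_j|$, and put $\tilde\al=\log h/\log\tilde s$.
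\begin{itemize}
\item If $1/\tilde\al$ is within $(\log n)^{-1/2}$ of an integer $k\ge2$, let $\hat b$ be the estimator of Section \ref{s:exc} for this $k$, and put $\hat\al_n=1/k$.
\item Otherwise let $(\hat b,\hat\al_n)$ be a zero of $S_n$ that minimizes $h|b-\tilde b|/\tilde s+|a-\tilde\al|\log n$.
\end{itemize}
Define $(\hat\lam_n,\hat\mu_n)$ by \eqref{convert}. All choices are made measurably, and a quantity is set to zero if its definition fails. The procedure involves $\al$ and $\mcn$ only through the inequality \eqref{B}.

\subsection{Main result}

Define the rates $\rho_{1,n}$ for $\lam$ and $\rho_{2,n}$ for $\mu$ as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&\rho_{1,n}&\rho_{2,n}\\\hline
1/\al\notin\mathbb N&(n/\log n)^{1/2-1/\al}&(n/\log n)^{1/2-1/\al}\\
\al=1/k,\ k\ge2&(n\log n)^{1-k}(\log n)^{-3/2}&(n\log n)^{1-k}
\end{array}
\]
Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\R^2$, and write $v^{\otimes2}=vv^\top$.

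\begin{thm}\label{main}
Let $\al\in(0,2)\setminus\{1\}$.
\begin{enumerate}
\item Under \eqref{B}, $\hat\lam_n-\lam=O_{u,p}(\rho_{1,n})$ and $\hat\mu_n-\mu=O_{u,p}(\rho_{2,n})$.

\item If in addition $1/\al\notin\mathbb N$, then $\hat\al_n-\al=O_{u,p}(N^{-1/2})$, and
\[
\Big(\sum_{j=1}^ns_j(\hat b,\hat\al_n)^{\otimes2}\Big)^{-1/2}\p_{(b,a)}S_n(\hat b,\hat\al_n)
\begin{pmatrix}\hat\lam_n-\lam\\\hat\mu_n-\mu\\\hat\al_n-\al\end{pmatrix}
\]
converges in law to $N_3(0,I_3)$, uniformly in $(\theta,\nu)\in\Theta\times\mcn$.

\item For every interior point $\theta_0$ of $\Theta$ and each $i\in\{1,2\}$ there is $c>0$ such that, with $\theta_1=\theta_0+2c\rho_{i,n}\mathbf e_i$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \max_{\theta\in\{\theta_0,\theta_1\}}\ \sup_{\nu\in\mcn}
P_{\theta,\nu}\big[|T_n-\mathbf e_i^\top\theta|\ge c\rho_{i,n}\big]\ge\frac14 .
\]
The infimum is over all estimators based on $(Y_{t_j})_{j=0}^n$.
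\end{enumerate}
\end{thm}

We add some comments before turning to the proof.

\begin{enumerate}[label=\arabic*.]
\item Parts (1) and (3) identify the minimax rate of each coordinate. The lower bounds hold with $\al$ and the other coordinate known, and however small the rectangle defining $\mcn$ is.

\item Uncertainty about the skewness is essential. If $\be$ is a known constant, then $P[\ep_j\le0]$ is known and free of $j$, so a regression quantile has an unbiased score whatever $\sig(\cdot)$ is. For $\be=0$ this is the mechanism used in \cite{KuM}.

\item Here is a heuristic for $\al=1/2$. Averaging the Laplace transform $e^{-a\sqrt{2s}}$ of a Brownian passage time over $a\sim N(a_0,g)$ formally multiplies it by $e^{gs}$, which is a translation. A bounded range for $a$ can accommodate $g$ of order $1/\log n$.

\item At $\al=1/k$, the parameter $\lam$ is easier than $\mu$ because the drift $-\lam Y_t$ jumps at random times, which a deterministic nuisance function cannot anticipate.

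\item By conditioning, parts (1) and (2) also hold for random clocks that are independent of $J^\pm$. We do not treat clocks that react to the jumps, optimal constants, or uniformity in $\al$ near $1/k$. We also exclude $\al=1$, where a skewed law is not strictly stable.
\end{enumerate}

\section{Simple preliminary estimator}\label{s:pilot}

Under skewness the least absolute deviation estimator $\tilde b$ is biased, but it is accurate to the scale of one increment. Put $\tilde d=h^{1-\gam}(\tilde b-b_\theta)$, so that the residuals are $h^\gam(\ep_j-\tilde d^\top x_j)$.

\begin{lem}\label{l:pilot}
The variables $\tilde d$, $\log(\tilde s/h^\gam)$ and $(\tilde\al-\al)\log n$ are $O_{u,p}(1)$.
\end{lem}

\begin{proof}
By Lemma \ref{l:compact} we may work on the event where $\bar x\le M$ and $\Gamma_n\succeq M^{-1}I_2$. There $n^{-1}\sum_j|d^\top x_j|\ge|d|/M^2$ for all $d$. The vector $\tilde d$ minimizes the convex function $\ell(d)=n^{-1}\sum_j(|\ep_j-d^\top x_j|-|\ep_j|)$, and $\ell(0)=0$. Since $|e-y|-|e|\ge|y|-2(|e|\wedge|y|)$,
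\[
\inf_{|d|=r}\frac{\ell(d)}r\ge\frac1{M^2}-\frac2n\sum_j\Big(\frac{|\ep_j|}r\wedge M\Big).
\]
By \eqref{trunc}, the mean of the last term tends to zero uniformly as $r\to\infty$. Hence $\tilde d=O_{u,p}(1)$, and Markov's inequality gives $\tilde s/h^\gam=O_{u,p}(1)$.

Choose $c>0$ with $4c\sup_{j,x}p_{z_j}(x)\le1/4$. For fixed $d$, the martingale variance bound gives
\[
n^{-1}\#\{j:|\ep_j-d^\top x_j|\le2c\}\le1/4+O_{u,p}(n^{-1/2}).
\]
Apply this on a finite $c/M$-net of a ball that contains $\tilde d$ with probability close to one. It follows that $\tilde s/h^\gam\ge c$ with probability close to one. The claim on $\tilde\al$ is then immediate.
\end{proof}

\section{Estimator at the exceptional indices}\label{s:exc}

In this section $k\ge2$ is an integer.

\subsection{A location functional}

Let $\mce$ be the class of entire functions $\Phi$ with $\Phi(0)=1$ and $|\Phi(v)|\le e^{B|v|}$ on $\mathbb C$.

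\begin{lem}\label{l:rigid}
There is $C_0=C_0(k,B)\ge1$ with the following property. If $V\ge1$, $y\in\R$, $\Phi_0,\Phi_1\in\mce$, and $|e^{iyv^k}\Phi_0(v)-\Phi_1(v)|\le e^{-C_0V}$ on $[0,V]$, then $|y|\le C_0V^{1-k}$.
\end{lem}

\begin{proof}
We use the two-constants theorem \cite[Section 4.3]{Ran}. It states that a holomorphic function bounded by $M$ in a domain, and by $\varepsilon\le M$ on a part of the boundary, is bounded by $\varepsilon^\omega M^{1-\omega}$ wherever that part has harmonic measure at least $\omega$.

Exchanging $\Phi_0$ and $\Phi_1$ if necessary, suppose that $y>C_0V^{1-k}$. Fix a closed disc $\mathsf D$ in the sector $\{|w|<1,\ 0<\arg w<\pi/k\}$. On $\mathsf D$, both $\Im w^k$ and the harmonic measure of $[0,1]$ in the sector exceed some $\omega>0$. The function $e^{iyV^kw^k}\Phi_0(Vw)-\Phi_1(Vw)$ is bounded by $2e^{BV}$ in the sector, hence by $2e^{(B-\omega C_0)V}$ on $\mathsf D$. Its first term is bounded by $e^{(B-\omega C_0)V}$ on $\mathsf D$. Thus $|\Phi_1(Vw)|\le3e^{(B-\omega C_0)V}$ there.

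A second application, in $\{|w|<2\}\setminus\mathsf D$, gives
\[
1=|\Phi_1(0)|\le\big(3e^{(B-\omega C_0)V}\big)^{\omega'}e^{2BV},
\]
where $\omega'>0$ depends on $\mathsf D$ only. This is false if $C_0$ is large.
\end{proof}

Let $\|\cdot\|_\infty$ be the supremum norm on $[0,\log n]$, and let $r_n=n^{-1/10}$. For a continuous function $\phi$ on this interval, put
\[
\sft_r(\phi)=\sup\Big\{y\in\R:\inf_{\Phi\in\mce}\|\phi-e^{iyv^k}\Phi\|_\infty<r\Big\},\qquad
\sft(\phi)=\frac1{r_n}\int_{r_n}^{2r_n}\sft_r(\phi)\,dr .
\]

\begin{lem}\label{l:T}
For all large $n$, if $\Phi\in\mce$ and $\|\phi-e^{iyv^k}\Phi\|_\infty\le r_n^2$, then
\[
0\le\sft(\Phi)\le C(\log n)^{1-k},\qquad|\sft(\phi)-y-\sft(\Phi)|\le r_n .
\]
\end{lem}

\begin{proof}
Lemma \ref{l:rigid} with $V=\log n/(11C_0)$ gives $0\le\sft_r(\Phi)\le C(\log n)^{1-k}\le1$ for $0<r\le3r_n$. The triangle inequality gives $\sft_{r-r_n^2}(\Phi)\le\sft_r(\phi)-y\le\sft_{r+r_n^2}(\Phi)$. Now integrate in $r$.
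\end{proof}

\subsection{Comparison across the largest jump}

Cut $\{1,\dots,n\}$ into consecutive \emph{blocks} of $\lfloor\sqrt n\rfloor$ indices. Collect them into consecutive \emph{groups} of $5^L$ blocks, where $L=\lfloor\frac14\log_5n\rfloor$, and ignore an incomplete last group. For a block $I$ put
\[
\hat\phi_I(v)=\frac1{|I|}\sum_{j\in I}\exp\big\{iv^kh^{-k}(\D_jY-h\tilde b^\top x_j)\big\},\qquad\hat y_I=\sft(\hat\phi_I).
\]
For a union of blocks $G$, write $\hat y(G)=\max_{I\subset G}\hat y_I$.

Let $j^*$ maximize $|\D_jY|$, and let $G_0$ be its group. For $l=1,\dots,L$, split $G_{l-1}$ into five equal consecutive parts $G_l^1,\dots,G_l^5$, and let $G_l$ be the part containing $j^*$. Set
\[
\varsigma_l=1\{G_l=G_l^4\}-1\{G_l=G_l^2\},\qquad\hat Q_l=\hat y(G_l^1)-2\hat y(G_l^3)+\hat y(G_l^5).
\]
With $w_n=(\log n)^{-k}$, let $\hat t$ be the zero of the decreasing function
\[
\Psi(t)=\sum_{l:\,\varsigma_l\ne0}\arctan\frac{\varsigma_l\hat Q_l-t}{w_n}.
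\]
Finally, with $I_1$ the first block, define
\begin{equation}\label{bhat}
\hat d_1=\hat t/\D_{j^*}Y,\qquad\hat d_2=\hat d_1y_0-\hat y_{I_1},\qquad\hat b=\tilde b-h^{k-1}\hat d .
\end{equation}

\appendix
\section{Proof of Theorem \ref{main}}\label{s:proof}

\subsection{Outline}

The proof has four steps.
\begin{enumerate}[label=(\alph*)]
\item For $1/\al\notin\mathbb N$, we expand $S_n$ and locate its zeros (Section \ref{a:exp}).
\item We prove a mixed normal limit for the leading term and Studentize (Section \ref{a:clt}).
\item For $\al=1/k$, we analyze the estimator \eqref{bhat} (Section \ref{a:exc}).
\item We construct priors on $\mcn$ that imitate a translation of the noise, and deduce part (3) (Sections \ref{a:tools} to \ref{a:low2}).
\end{enumerate}
By Lemma \ref{l:pilot}, the estimator uses the branch appropriate to $\al$ with probability tending to one uniformly. To obtain uniformity in (a)--(c), we argue along an arbitrary sequence $(\theta_n,\nu_n)$, which we may assume to converge as in Lemma \ref{l:compact}.

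\subsection{Stochastic expansion}\label{a:exp}

Let $1/\al\notin\mathbb N$. By \eqref{mellin}, the constants $c_1=\mcm(\gam)$ and $c_2=\mcm'(1)/\al$ are non-zero.

\subsubsection{Properties of $f_a$}

The substitution $r=(e^{-v}u)^{a/2}$ gives
\begin{equation}\label{fourier}
f_a(e^vx)=\int_0^\infty e^{iux}\,\frac a{2u}\,r\psi(r)\,du .
\end{equation}
The factor multiplying $e^{iux}$ and all its $(a,v)$-derivatives have finite absolute moments of every non-negative order, locally uniformly in $(a,v)$. So every partial derivative of $(x,a,v)\mapsto f_a(e^vx)$ is bounded in $x$, locally uniformly in $(a,v)$. Those involving only $(a,v)$ vanish at $x=0$, and hence are $O(|x|\wedge1)$.

For $\xi\sim p_w$,
\[
m(w,a):=E[f_a(\xi)]=\int_0^\infty\exp(-wr^{2\al/a})\psi(r)\,dr .
\]
At $a=\al$ this is a Gaussian integral: $m(w,\al)=\frac12\sqrt{\pi/w}\int\chi(t)e^{-t^2/(4w)}dt$. For $|w|\le1$ and $a$ near $\al$ we obtain
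\begin{gather}
|m(w,\al)|+|w\,\p_wm(w,\al)|\le C|w|^{-3/2}e^{-\Re(1/w)},\label{flat}\\
\p_am(w,a)=\frac{\al w}{a^2}\mcm'(\al/a)+O(|w|^2)=w\{c_2+O(|w|+|a-\al|)\}.\label{dam}
\end{gather}

\subsubsection{Expansion on a wide neighborhood}

Put $\xi_j=K^{-\gam}\ep_j\sim p_{z_j/K}$ and
\[
\tau=(Kh)^{1-\gam}(b-b_\theta),\qquad u=(\tau,a-\al),\qquad\varrho=(Kh)^{\gam-1/a}.
\]
By \eqref{reg},
\[
U_n(u):=\frac1NS_n(b,a)=\frac1N\sum_j\mcx_j\big[f_a(\varrho\xi_j-\varrho\tau^\top x_j/K)\big].
\]
Fix $M>0$ and consider the set
\[
\mcw_M=\{|\tau|\le MK^{1-\gam},\ |a-\al|\le M/\log n\}.
\]
Its first condition says that $h^{1-\gam}|b-b_\theta|\le M$. On $\mcw_M$, $\log\varrho$ is bounded and $|\tau^\top x_j|/K\le MK^{-\gam}\bar x$. Also $|f_a'(x)-ic_1|\le C(|x|\wedge1+|a-\al|)$, and $n^{-1}\sum_j|\xi_j|\wedge1=o_p(1)$ by \eqref{trunc}. Hence, uniformly on $\mcw_M$,
\begin{equation}\label{dtau}
U_n(\tau,a-\al)-U_n(0,a-\al)=-c_1\varrho\binom{\Gamma_n\tau}{0}+o_p(1)|\tau| .
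\end{equation}

The martingale part of $U_n(0,a-\al)$ is
\[
M_n(a)=\frac1N\sum_j\mcx_j\big[f_a(\varrho\xi_j)-m(\varrho^\al z_j/K,a)\big].
\]
To estimate it we may replace $x_j$ by $x_j1\{|x_j|\le M'\}$ for a large constant $M'$. By \eqref{trunc} and the bounds following \eqref{fourier}, the $L^2$-norms of $M_n(a)$ and $M_n'(a)$ are then $O(N^{-1/2})$ and $O(N^{-1/2}\log n)$. Integrating in $a$, we get for any sequence $r\le M/\log n$
\begin{equation}\label{mart}
M_n(\al)=O_p(N^{-1/2}),\qquad\sup_{|a-\al|\le r}|M_n(a)-M_n(\al)|=O_p(rN^{-1/2}\log n).
\end{equation}

Apply \eqref{zB}, \eqref{flat} and \eqref{dam} to the remaining part of $U_n(0,a-\al)$, and add \eqref{dtau}. Uniformly on $\mcw_M$, this gives
\begin{equation}\label{expand}
U_n(u)=\mcj_n\operatorname{diag}(\varrho,\varrho,\varrho^\al)u+o_p(1)|u|+M_n(a)+O_p\big(K^{5/2}n^{-\varrho^{-\al}}\big),
\end{equation}
where
\[
\mcj_n=\begin{pmatrix}-c_1\Gamma_n&c_2n^{-1}\sum_jx_j\Im z_j\\0&c_2n^{-1}\sum_j\Re z_j\end{pmatrix}.
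\]
Both $\mcj_n$ and $\mcj_n^{-1}$ are $O_p(1)$ by Lemma \ref{l:compact}.

\subsubsection{Location of the zeros}

By \eqref{mart} and \eqref{expand}, there is $c=c(M)\in(0,1/2)$ such that, with probability tending to one, every zero in $\mcw_M$ lies in the ball $\{|u|\le n^{-c}\}$. On this ball $\varrho\to1$, so that uniformly
\[
U_n(u)=M_n(\al)+\mcj_nu+o_p(|u|+N^{-1/2}).
\]
With probability tending to one, $u\mapsto u-\mcj_n^{-1}U_n(u)$ maps the ball into itself. Brouwer's theorem then provides a zero in it.

By Lemma \ref{l:pilot}, the selection criterion $h|b-\tilde b|/\tilde s+|a-\tilde\al|\log n$ is $O_p(1)$ at this zero. So a minimizing zero $\hat u$ exists with probability tending to one. By the same lemma it lies in $\mcw_M$ with probability close to one when $M$ is large. Therefore
\begin{equation}\label{linear}
\sqrt N\,\hat u=-\mcj_n^{-1}\sqrt NM_n(\al)+o_p(1)=O_p(1).
\end{equation}
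Since $Kh=T/N$, we obtain $\hat b-b_\theta=O_p(N^{1/2-\gam})$ and $\hat\al_n-\al=O_p(N^{-1/2})$.

\subsection{Joint convergence and Studentization}\label{a:clt}

Let $g$ be a product of two of the functions $\Re f_\al$ and $\Im f_\al$. Then $g(0)=g'(0)=0$. By \eqref{fourier}, $g$ is the Fourier transform of a function with all absolute moments finite. Expanding the characteristic function of $\xi_j$ to first order and using the L\'evy-Khintchine formula, we get
\begin{equation}\label{var}
E[g(\xi_j)]=K^{-1}\int g\,d\Pi_{z_j}+O(K^{-2}).
\end{equation}

Put $w_j=N^{-1/2}(f_\al(\xi_j)-E[f_\al(\xi_j)])\in\mathbb C\cong\R^2$ and $W_n(t)=\sum_{t_j\le t}w_j$. The $w_j$ are independent, with $|w_j|\le CN^{-1/2}$ and $E|w_j|^2\le C/n$. By \eqref{var} and the functional Lindeberg theorem, $W_n$ converges to a continuous Gaussian martingale $W$. Its covariance is $T^{-1}\int_0^t\mathsf C(z(s))\,ds$, where $z(\cdot)$ is the weak-$*$ limit and $\mathsf C(z)=\int f_\al^{\otimes2}d\Pi_z$.

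The matrix $\mathsf C(z)$ is positive definite, uniformly on $D$. Indeed, $\Pi_z$ has a positive density on at least one half-line. On either half-line $\Im f_\al$ and $\Re f_\al$ are linearly independent, because $\Im f_\al(x)\sim c_1x$ at the origin, while $\Re f_\al$ is even, $O(x^2)$ and not identically zero.

The process $W$ is independent of the limit of $Z$. To see this, split at $|\D_jZ|=r$ and use \eqref{trunc} and the Cauchy-Schwarz inequality:
\[
\sum_jE\big[|w_j|(|\D_jZ|\wedge1)\big]\le Cr^{1-\al/2}+CN^{-1/2}r^{-\al}.
\]
Letting $n\to\infty$ and then $r\to0$ gives $\sum_j|\operatorname{Cov}(e^{i\langle y,w_j\rangle},e^{iy'\D_jZ})|\to0$ for all $y$ and $y'$. Thus the joint characteristic functions of the increments of $W_n$ and $Z$ factorize in the limit.

We now use \cite[Theorem 2.2]{KP}. It states that stochastic integrals converge jointly with their adapted integrands and martingale integrators, provided these converge jointly in the Skorokhod topology and the expected quadratic variations are bounded. Hence $\sqrt NM_n(\al)=\sum_j\mcx_j[w_j]$ converges, jointly with $Y$, to a vector whose conditional law given $Y$ is $N_3(0,\Sigma)$, where
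\[
\Sigma=\frac1T\int_0^T\!\!\int\mcx_t[f_\al(y)]^{\otimes2}\,\Pi_{z(t)}(dy)\,dt .
\]
Here $\mcx_t$ is formed with $(-Y_t,1)^\top$ in place of $x_j$. The matrix $\Sigma$ is a.s.\ positive definite, since $\mathsf C(z)$ is and $Y$ is non-constant. By \eqref{var} and the martingale variance bound,
\[
\frac1N\sum_js_j(b_\theta,\al)^{\otimes2}=\frac1n\sum_j\int\mcx_j[f_\al(y)]^{\otimes2}\,\Pi_{z_j}(dy)+o_p(1).
\]
This converges jointly to $\Sigma$, because $\Pi_z$ is linear in $z$.

Next, $\p_uU_n(0)=\mcj_n+o_p(1)$. For the $\tau$-derivative this follows as in \eqref{dtau}. For the $a$-derivative it follows from \eqref{flat}, \eqref{dam} and $M_n'(\al)=o_p(1)$. On $\{|u|\le n^{-c}\}$, the first two $u$-derivatives of $s_j$ are $O_p(\log^2n)$, uniformly in $j$. So evaluating $\p_uU_n$ and $N^{-1}\sum_js_j^{\otimes2}$ at $\hat u$ instead of $0$ changes them by $O_p(N^{-1/2}\log^3n)$. With \eqref{linear} and \eqref{convert}, this proves part (2).

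\subsection{Upper bound at the exceptional indices}\label{a:exc}

Let $\al=1/k$. Then $J^\pm$ are subordinators, so the variation of $Z$ on a given interval of length $\ell$ is $O_{u,p}(\ell^k)$.

\subsubsection{The block statistics}

By \eqref{zB}, the function $\Phi_I(v)=|I|^{-1}\sum_{j\in I}e^{-z_jv}$ belongs to $\mce$. With probability tending to one,
\[
\max_I\Big\||I|^{-1}\sum_{j\in I}e^{iv^k\ep_j}-\Phi_I\Big\|_\infty\le n^{-1/4}\log n .
\]
This follows from Hoeffding's inequality on a grid of polynomial size. Interpolation between grid points is valid on $\{\max_j|\ep_j|\le n^{2k}\}$, an event of probability $1-O(1/n)$.

Put $e_I=\sft(\Phi_I)$. These numbers are \emph{deterministic} and lie in $[0,C(\log n)^{1-k}]$. By Lemmas \ref{l:pilot} and \ref{l:T}, with probability tending to one the following holds for all blocks $I$ and all $x\in\R^2$:
\begin{equation}\label{block}
\max_{j\in I}|x_j-x|\le n^{-1/4}\log n\quad\Longrightarrow\quad|\hat y_I+\tilde d^\top x-e_I|\le r_n .
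\end{equation}

\subsubsection{The largest jump}

The points $(t,|\D Z_t|)$ form a Poisson process with intensity proportional to $\sig(t)^\al dt\,y^{-1-\al}dy$. So the time $t^*$ of the largest jump has density proportional to $\sig^\al$. Its size, and the gap to the second largest size, are bounded away from zero in probability.

Jumps larger than $\varepsilon$ fall into distinct sampling intervals with probability tending to one. The smaller ones have expected total size $O(\varepsilon^{1-\al})$, and the drift contributes $O_p(h)$ to each increment. Hence $t^*\in(t_{j^*-1},t_{j^*}]$ with probability tending to one, and $1/\D_{j^*}Y=O_p(1)$. Also $j^*$ belongs to a complete group with probability tending to one.

A group covers a time span of at most $Tn^{-1/4}$. Given the largest jump, the other jumps form a Poisson process whose intensity is dominated by the original one. So, apart from the jump at $t^*$, the variation of $Y$ over $G_0$ is $O_p(n^{-1/4})$. Thus \eqref{block} applies with $x=x_{j^*}$ to the blocks of $G_0$ before that of $j^*$, and with $x=x_{j^*+1}$ to those after it. Let $Q_l$ be defined like $\hat Q_l$, with $e(G)=\max_{I\subset G}e_I$ in place of $\hat y(G)$. With probability tending to one we obtain
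\begin{equation}\label{Q}
|\varsigma_l\hat Q_l-t^\circ-\varsigma_lQ_l|\le4r_n\quad\text{whenever }\varsigma_l\ne0,\qquad t^\circ:=\tilde d_1\D_{j^*}Y .
\end{equation}

\subsubsection{Averaging over the levels}

The sequence $(\varsigma_l,Q_l)$ is a deterministic function of the block containing $t^*$. Given its group, the law of this block is at most $(\overline\sig/\underline\sig)^\al$ times the uniform law. For stochastic order bounds we may therefore take it to be uniform. Then, given $G_{l-1}$, the value $Q_l$ is fixed and $G_l$ is uniform among the five parts.

This has three consequences. First, $\#\{l:\varsigma_l\ne0\}/L\to2/5$ in probability. Second, $\sum_l\varsigma_l\arctan(Q_l/w_n)$ is a sum of bounded martingale differences, and is $O_p(\sqrt L)$. Third, since $e(G_{l-1})=\max_ie(G_l^i)$,
\[
|Q_l|\le2\sum_{i=1}^5\{e(G_{l-1})-e(G_l^i)\}=10\,E[e(G_{l-1})-e(G_l)\mid G_{l-1}].
\]
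The expectations telescope. Hence $E\sum_l|Q_l|\le C(\log n)^{1-k}\le CLw_n$.

By \eqref{Q} we get $\Psi(t^\circ)=O_p(\sqrt L)$. For $|t-t^\circ|\le w_n$, Jensen's inequality gives
\[
-\Psi'(t)\ge\frac1{w_n}\sum_{l:\,\varsigma_l\ne0}\Big(3+\frac{|Q_l|}{w_n}\Big)^{-2}\ge\frac L{w_n\,O_p(1)}.
\]
Therefore $\hat t-t^\circ=O_p(w_n/\sqrt L)$, and $\hat d_1-\tilde d_1=O_p((\log n)^{-k-1/2})$. Applying \eqref{block} to $I_1$ with $x=x_1$ gives $\hat d_2-\tilde d_2=O_p((\log n)^{1-k})$. Since $\hat b-b_\theta=h^{k-1}(\tilde d-\hat d)$, part (1) is proved.

\subsection{Tools for the lower bounds}\label{a:tools}

\subsubsection{Mixtures over a circle}

Fix a closed disc $\{|z-z_0|\le\delta\}$ in the interior of $D$. For a density $q$, write $\hat q(v)=\int\exp(iv^\gam x)q(x)\,dx$ for $v\ge0$. Then $\hat p_z(v)=e^{-zv}$, and translating $q$ by $y$ multiplies $\hat q$ by $e^{iyv^\gam}$. For a power series $F(v)=\sum_{l\ge1}a_lv^l$ with complex coefficients, put $|F|_\delta=\sum_l|a_l|\,l!\,\delta^{-l}$.

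\begin{lem}\label{l:circle}
If $|F|_\delta\le1/4$, there is a probability mixture $q$ of the densities $p_\zeta$, $|\zeta-z_0|=\delta$, such that $\hat q(v)=e^{-z_0v}(1+F(v))$ and $q\ge p_{z_0}/2$.
\end{lem}

\begin{proof}
Let $\zeta=z_0+\delta e^{i\varphi}$, where $\varphi\in[0,2\pi)$ has the density
\[
\frac1{2\pi}\Big(1+2\Re\sum_{l\ge1}a_l\,l!\,(-\delta)^{-l}e^{-il\varphi}\Big)\ge\frac1{4\pi}.
\]
Then $E[(z_0-\zeta)^l]=a_l\,l!$ for $l\ge1$, so $E[e^{-\zeta v}]=e^{-z_0v}(1+F(v))$. For $F=0$ this shows that the uniform mixture equals $p_{z_0}$, which gives the lower bound on $q$.
\end{proof}

Let $\zeta_1,\dots,\zeta_n$ lie on this circle, and set $z(t)=\zeta_j/\eta(\al\lam h)$ on $(t_{j-1},t_j]$. For large $n$ this function is $D$-valued, and it gives $z_j=\zeta_j$. So for any $\theta$ there is a prior on $\mcn$ that makes the $\ep_j$ independent with any prescribed densities from Lemma \ref{l:circle}.

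\subsubsection{Hellinger estimates}

Let $H^2(q_0,q_1)=\int(\sqrt{q_0}-\sqrt{q_1})^2$. Fix $\kappa\in(1/2,1\wedge\gam)$. For $F$ on $(0,\infty)$ define
\begin{align*}
[F]&=\max_{0\le i\le2}\,\sup_{v>0}\,v^{-\kappa}(1+v)^{3\gam}|(v\p_v)^iF(v)|,\\
\|F\|^2&=\int_\R\Big|\int_0^\infty e^{-iux}F(u^\al)\,du\Big|^2(1+|x|)^{1+\al}dx .
\end{align*}
If $q_0\ge p_{z_0}/2$, then Fourier inversion and \eqref{tail} give
\begin{equation}\label{hell}
H^2(q_0,q_1)\le\int\frac{(q_0-q_1)^2}{q_0}\le C\|\hat q_0-\hat q_1\|^2 .
\end{equation}

\begin{lem}\label{l:norm}
For $R\ge1$ we have $\|F(R\,\cdot)\|\le C\sqrt R\,[F]$.
\end{lem}

\begin{proof}
Let $\phi(u)=F(u^\al)$ and $s=\al\kappa\in(\al/2,1)$. Then $|u^i\phi^{(i)}(u)|\le C[F]u^s(1+u)^{-3}$ for $i\le2$. In particular $\check\phi(x)=\int_0^\infty e^{-iux}\phi(u)\,du$ is bounded by $C[F]$. For $|x|>1$, integrate by parts once on $(0,\infty)$ and once more on $(1/|x|,\infty)$. This gives $|\check\phi(x)|\le C[F]|x|^{-1-s}$. Since $2s>\al$, it follows that $\|F\|\le C[F]$.

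Replacing $F$ by $F(R\,\cdot)$ replaces $\check\phi$ by $R^{-\gam}\check\phi(R^{-\gam}\cdot)$. This multiplies $\|F\|^2$ by at most $R^{-2\gam}R^{\gam}R^{\gam(1+\al)}=R$.
\end{proof}

The next lemma is a discrete form of the usual Hellinger process bound; cf.\ \cite[Section V.4]{JS}.

\begin{lem}\label{l:seq}
Let $P$ and $Q$ be laws of a finite sequence, with successive conditional laws $P_i$ and $Q_i$. Put $\mch=\sum_iH^2(P_i,Q_i)$. For $\varepsilon\in(0,1)$,
\[
d_{TV}(P,Q)\le2\sqrt\varepsilon+P[\mch>\varepsilon].
\]
\end{lem}

\begin{proof}
Let $Q'$ use the kernel $Q_i$ as long as $\sum_{l\le i}H^2(P_l,Q_l)\le\varepsilon$, and $P_i$ afterwards. The Hellinger affinity of $P$ and $Q'$ is an average of the products $\prod_i(1-H^2(P_i,Q_i')/2)$, each of which is at least $1-\varepsilon/2$. So $d_{TV}(P,Q')\le\sqrt\varepsilon$. The laws $Q$ and $Q'$ agree on $\{\mch\le\varepsilon\}$. Hence $d_{TV}(Q,Q')\le Q'[\mch>\varepsilon]\le P[\mch>\varepsilon]+\sqrt\varepsilon$.
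\end{proof}

\subsubsection{The two hypotheses}\label{a:scheme}

Put
\[
d=h^{1-\gam}(b_{\theta_1}-b_{\theta_0}),\qquad X_j=h^{-\gam}(\D_jY-hb_{\theta_0}^\top x_j).
\]
The sequence $(X_j)$ is equivalent to the data. We have $X_j=\ep_j$ under $\theta_0$ and $X_j=\ep_j+d^\top x_j$ under $\theta_1$. For part (3) it suffices to find priors on $\mcn$ under which the two laws of $(X_j)$ are at total variation distance at most $1/2$.

The shift $d^\top x_j$ depends on the path, while a prior may not. We handle this as follows. Suppose that $q_g$ is a family of densities from Lemma \ref{l:circle}. Under both hypotheses, first draw independent latent variables $U$ with density $\Lambda^{-1}\cos^2(\pi u/(2\Lambda))$ on $[-\Lambda,\Lambda]$. Then draw $\ep_j\sim q_{g_j}$ independently, where $g_j$ is a prescribed sum of latent variables. This defines a prior on $\mcn$.

List the latent variables together with the $X_j$, placing each just before the first observation that uses it. Under $\theta_1$, record $U+y$ instead of $U$, where $y$ is a chosen function of the earlier observations. This does not change the law of $(X_j)$. Apply Lemma \ref{l:seq} to the two recorded sequences, with $P$ the law under $\theta_0$. On histories that are impossible under one law, take the two kernels equal. Each latent variable contributes at most $Cy^2/\Lambda^2$ to $\mch$.

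Taking $\varepsilon=1/64$ and $c$ small, we see that it is enough to prove
\begin{equation}\label{goal}
\mch\le c^2O_p(1)+o_p(1)\quad\text{under }P,
\end{equation}
with the $O_p(1)$ term free of $c$. Under $P$ the process $Y$ is a mixture of the laws $P_{\theta_0,\nu}$, so all $O_{u,p}$ bounds apply.

\subsection{Lower bound when $1/\al$ is not an integer}\label{a:low1}

\begin{lem}\label{l:approx}
There is an entire function $F$ with $F(0)=0$ and $|F(v)|\le Ce^{2\sqrt{|v|}}$, such that $E(v)=v^\gam-F(v)$ satisfies $[E]<\infty$.
\end{lem}

\begin{proof}
Let $\omega$ be an even Schwartz function whose Fourier transform is non-negative, supported in $[-1,1]$, and equal to one near the origin. Then $\omega(0)>0$, $\int\omega=1$, and all higher moments of $\omega$ vanish. Put $\Omega(r)=|r|^{2\gam}$. By the Paley-Wiener theorem, $\omega$ and $\Omega*\omega$ extend to even entire functions that are $O(e^{2|r|})$. So
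\[
F(r^2)=(\Omega*\omega)(r)-\frac{(\Omega*\omega)(0)}{\omega(0)}\,\omega(r)
\]
defines an entire function with $F(0)=0$ and the required growth. Near the origin, $(v\p_v)^iE(v)=O(v^{1\wedge\gam})$.

Write $\Omega=\Omega_0+\Omega_1$, with $\Omega_0$ compactly supported and $\Omega_1$ smooth. Then $\Omega_0*\omega$ is a Schwartz function. So is $\Omega_1-\Omega_1*\omega$, by Taylor's formula, the vanishing moments, and the bounds $|\Omega_1^{(l)}(r)|\le C_l(1+|r|)^{2\gam-l}$. Thus $E$ and its derivatives decay faster than any power at infinity.
\end{proof}

Let $R=(\delta/10)\log n$ and $F_R(v)=R^{-\gam}F(Rv)$. Since $2\sqrt{R|v|}\le2R/\delta+\delta|v|/2$, we have $|F_R(v)|\le Cn^{1/5}e^{\delta|v|/2}$. Cauchy's estimate at radius $2l/\delta$ bounds the $l$th term of $|F_R|_\delta$ by $Cn^{1/5}\sqrt l\,2^{-l}$. Hence $|F_R|_\delta\le Cn^{1/5}$. For $|g|\le\Lambda:=n^{-1/4}$ and large $n$, Lemma \ref{l:circle} provides $q_g$ with
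\[
\hat q_g(v)=e^{-z_0v}(1+igF_R(v)).
\]
Lemma \ref{l:norm}, applied to $E(v)e^{-z_0v/R}$, gives the key estimate
\begin{equation}\label{key}
\|(v^\gam-F_R(v))e^{-z_0v}\|\le CR^{1/2-\gam}.
\end{equation}

Let $|g|,|g+y'|\le\Lambda$ and $|y|\le1$. The transform of $q_g(\cdot-y)-q_{g+y'}$ is $e^{-z_0v}$ times
\[
(e^{iyv^\gam}-1-iyv^\gam)+ig(e^{iyv^\gam}-1)F_R+iy'(v^\gam-F_R)+i(y-y')v^\gam .
\]
Use \eqref{key} for the third term. For the others, use Lemma \ref{l:norm} without rescaling, noting that $|(v\p_v)^iF_R(v)|\le C(1+v^\gam)$ for $i\le2$. By \eqref{hell},
\begin{equation}\label{step}
H^2\big(q_{g+y'},q_g(\cdot-y)\big)\le C\big\{y^4+\Lambda^2y^2+y'^2R^{1-2\gam}+(y-y')^2\big\}.
\end{equation}

Cut $\{1,\dots,n\}$ into consecutive segments of length $\lceil n^{9/10}\rceil$. Let $j'$ be the first index of the segment containing $j$. In the scheme of Section \ref{a:scheme}, take one latent variable per segment, let $g_j$ equal it, and shift it by $d^\top x_{j'}$. Apply \eqref{step} with $y=d^\top x_j$ and $y'=d^\top x_{j'}$. On the event $|d|\bar x\le1$,
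\begin{align*}
\mch\le C\Big\{&n^{3/5}|d|^2\bar x^2+n|d|^4\bar x^4+n^{1/2}|d|^2\bar x^2\\
&+n|d|^2R^{1-2\gam}\bar x^2+|d|^2\sum_j|x_j-x_{j'}|^2\Big\}.
\end{align*}
Here $|d|\le Cc\,n^{-1/2}(\log n)^{\gam-1/2}$. By \eqref{sde}, \eqref{trunc} and $\sup_t|Y_t|=O_p(1)$, we have $\sum_j|x_j-x_{j'}|^2=O_p(n^{9/10})$. So the fourth term is at most $Cc^2\bar x^2$, and the others are $o_p(1)$. This proves \eqref{goal} for both $\lam$ and $\mu$.

\subsection{Lower bound at the exceptional indices}\label{a:low2}

Let $\gam=k$. The translation factor $e^{igv^k}$ is now entire, and we can match it to high order. Put $m=\lceil\log n\rceil$ and $g_*=c_0m^{1-k}$, with $c_0>0$ small. For $|g|\le g_*$ let
\[
F^g(v)=\sum_{l=1}^m\frac{(igv^k)^l}{l!}.
\]
For $l\le m$ we have $(kl)!/l!\le(km)^{(k-1)l}$. Hence $|F^g|_\delta\le\sum_{l\ge1}(c_0k^{k-1}\delta^{-k})^l\le1/4$. Let $q_g$ be the density that Lemma \ref{l:circle} associates with $F^g$.

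The remainder $e^{igv^k}-1-F^g(v)$ and its first two $v\p_v$-derivatives are bounded by $C|gv^k|^{m+1}/(m-1)!$. Using $\sup_vv^pe^{-av}\le(p/a)^p$ and Stirling's formula, we get
\begin{align*}
\big[(e^{igv^k}-1-F^g)e^{-z_0v}\big]
&\le\frac{C|g|^{m+1}}{(m-1)!}\,\sup_{v>0}v^{k(m+1)-\kappa}e^{-v\Re z_0/2}\\
&\le(C|g|m^{k-1})^{m+1}\le\frac1n,
\end{align*}
provided $c_0$ is small enough. By \eqref{hell} and Lemma \ref{l:norm},
\begin{equation}\label{mimic}
H\big(q_g,\,p_{z_0}(\cdot-g)\big)\le C/n,\qquad|g|\le g_* .
\end{equation}

\subsubsection{The intercept}

For $i=2$ we have $d=(0,d_2)$, where $|d_2|\le Cc(\log n)^{1-k}\le g_*$ for small $c$. Take $\ep_j\sim q_{d_2}$ under $\theta_0$ and $\ep_j\sim p_{z_0}$ under $\theta_1$. By \eqref{mimic}, the two laws of $(X_j)$ are at total variation distance $O(n^{-1/2})$.

\subsubsection{The mean-reversion parameter}

For $i=1$ we have $|d|\le Cc(\log n)^{-k-1/2}$. Let $L'=\lceil\log_2n\rceil$. For $0\le l\le L'$, cut $\{1,\dots,n\}$ into consecutive segments of length $2^l$. Let $j(l)$ be the first index of the level-$l$ segment containing $j$, so that $j(0)=j$ and $j(L')=1$.

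In the scheme of Section \ref{a:scheme}, take one latent variable $U_{l,j(l)}$ for each segment of each level, and set
\[
\Lambda=\frac{g_*}{L'+1},\qquad g_j=\sum_{l=0}^{L'}U_{l,j(l)}\in[-g_*,g_*].
\]
Under $\theta_1$, shift $U_{l,j(l)}$ by $d^\top(x_{j(l)}-x_{j(l+1)})$, with the convention $x_{j(L'+1)}=0$. This shift depends only on observations before index $j(l)$.

The shifts telescope, so the recorded sum is $g_j'=g_j+d^\top x_j$. The two kernels for $X_j$ are $q_{g_j'}$ and $q_{g_j}(\cdot-d^\top x_j)$. By \eqref{mimic}, both are within Hellinger distance $C/n$ of $p_{z_0}(\cdot-g_j')$. At each level $l<L'$, the non-zero differences $x_{j(l)}-x_{j(l+1)}$ come from increments of $Y$ over disjoint intervals. Let $\mathsf V$ be the total variation of $Y$ on $[0,T]$, which is $O_{u,p}(1)$ because $\al<1$. Then
\[
\mch\le\frac Cn+\frac{C|d|^2}{\Lambda^2}\big(|x_1|^2+L'\,\mathsf V^2\big)\le Cc^2\mathsf V^2+o(1).
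\]
This is \eqref{goal}, and the proof of Theorem \ref{main} is finished. \qed

\end{document}
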